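# Myopic Q-Learners Can Sustain a Commons in Which Defection Always Dominates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In replicator models with environmental feedback, the resource collapses if defection is strictly dominant in every environmental state. We prove that large populations of stateless softmax $Q$-learners can escape this outcome. We study donation games in which depletion costs more than cooperation can give, and in which the resource grows when half of the population cooperates. Let the product of the learning rate $\alpha$ and the inverse temperature $\beta$ be fixed and small, let the cost of cooperation be at most a small multiple of $\sqrt{\alpha\beta}$, and let $\beta$ be large. An infinite population that starts near the action values of universal defection in a rich environment then keeps the resource bounded away from zero forever. The resource is nearly full in all but an exponentially small fraction of rounds. On sufficiently good expander graphs, this behavior lasts with high probability for a time exponential in the population size, and it survives small payoff perturbations. For the same parameters, the first-order mean-field transport equation predicts collapse from every initial distribution of action values.

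## I. Introduction

Large systems of independent $Q$-learners [1] are commonly studied through deterministic equations for the distribution of action values [2], [3]. First-order equations keep the expected update and discard the randomness of individual choices. This is natural when the population is large and each update is small. It is less clear whether such equations predict long-run outcomes.

The question matters most when behavior changes a shared resource [4], [5]. Replicator dynamics respond only to payoff differences, so the resource is lost if defection always pays more. Logit dynamics [6] also depend only on payoff differences. Forward-looking learners can avert collapse because they value future environmental states [7], [8]. That explanation does not apply to a myopic agent who neither observes the resource nor has any measurable effect on it.

Outdated action values are known to support cooperation between two learners. Waltman and Kaymak [9] and Dolgopolov [10] established this under softmax exploration. Banchio and Mantegazza [11] described a coupling of value estimates that produces cooperative cycles. In contrast, Xu and Zhao [12] showed that only the Nash state is stochastically stable under uniform exploration. Goll, Heitzig, and Barfuss [13] found cooperation to be a long transient in a deterministic two-agent model. In these two-player settings, each player has a substantial effect on the other's reward. For large populations, oscillations of $Q$-learners have been observed in simulations [14], and dominated strategies can survive under other dynamics in games with more than two actions [15].

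Wang, Hua, and Liu [16] coupled stateless $Q$-learning on a graph to a global resource. They derived a transport equation under explicit closure assumptions and found good agreement with simulations in the ranges they tested. Their model raises two questions. Can remembered rewards sustain a commons when defection always dominates? If so, does the transport equation detect it?

We show that the answers are yes and no, respectively. During a crash, both actions pay less than expected, so the two action values fall together and agents choose almost at random. The resource then recovers, and each agent credits the improvement to the action it happens to be using. About half of the population becomes locked into cooperation. These agents return to defection only after an exponentially long time, and the next crash restarts the cycle. The main difficulty is to show that errors do not accumulate over infinitely many cycles.

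The contributions are as follows.

1. Suppose defection dominates by a margin $c$. We prove that the transport equation limits long-run cooperation to $1/(1+e^{\beta c})$, however the environment moves. At fixed $\beta$, the algorithm obeys the same bound up to $O(\alpha)$ on every graph (Theorem 1).
2. For the games, parameters, and initial values described in the abstract, we prove that the exact infinite-population limit of the algorithm sustains the resource forever. Its long-run cooperation level has a positive lower bound independent of $\beta$ (Theorem 2). Both $\alpha$ and $\alpha\beta$ can be arbitrarily small, while $\beta c$ is arbitrarily large.
3. In the same regime, we prove persistence for $e^{\nu N}$ rounds on sufficiently good expanders with $N$ agents. These include random regular graphs of large fixed degree (Theorem 3).

Section II defines the models and proves the bound for the transport equation. Section III follows one cycle and deduces the persistence theorems. Section IV discusses the scope of the results.

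## II. Models and Methods

### A. Stateless Q-Learning on Graphs

We use the two-action model of [16]. Let $G$ be a simple graph with $N$ agents, neighborhoods $\mathcal N_i$, and degrees $k_i\ge1$. The actions are $C$ and $D$. The payoff matrix $R(n)$ is a Lipschitz function of the resource level $n\in[0,1]$. All payoffs and initial action values lie in $[-M,M]$, so action values remain in that interval. Write
$$u_a(x,n)=xR(n)_{aC}+(1-x)R(n)_{aD},\qquad \sigma(w)=\frac1{1+e^{-w}}.$$
For vectors, $|\cdot|$ denotes the maximum norm.

Agent $i$ holds values $Q_i=(Q_i^C,Q_i^D)$. In each round it independently cooperates with probability $\sigma(\beta(Q_i^C-Q_i^D))$. If it plays $a$ and a fraction $y_i$ of its neighbors cooperate, it updates only the value of $a$:
$$Q_i^a\leftarrow Q_i^a+\alpha\big(u_a(y_i,n_t)-Q_i^a\big).\tag{1}$$

### B. Environmental Dynamics

Let $x_t$ be the population average of the cooperation probabilities. The resource follows
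$$n_{t+1}=n_t+\epsilon^{-1}n_t(1-n_t)\big((1+\theta)x_t-1\big).\tag{2}$$
Throughout, $1<\theta<\epsilon$ and $n_0\in(0,1)$. This includes the default values $\theta=2$, $\epsilon=10$ of [16]. The resource then stays in $(0,1)$, so the projection used in [16] is never active. Define
$$z_t=\log\frac{n_t}{1-n_t},\quad x^*=\frac1{1+\theta},\quad \Lambda=\log\frac{\epsilon+1}{\epsilon-\theta},\quad x_\epsilon=\frac{\log(1+1/\epsilon)}{\Lambda}.$$

**Lemma 1 (Resource Increments).** *We have $z_{t+1}-z_t=\kappa_t(x_t-x^*)$, where $\frac{1+\theta}{2\epsilon}\le\kappa_t\le\frac{1+\theta}{\epsilon-\theta}$. Moreover, $z_{t+1}-z_t\le\Lambda(x_t-x_\epsilon)$.*

*Proof.* Put $\phi=(1+\theta)(x_t-x^*)/\epsilon$, so that $|\phi|\le\theta/\epsilon<1$. By (2),
$$z_{t+1}-z_t=\int_{-n_t}^{1-n_t}\frac{\phi}{1+s\phi}\,ds.$$
This gives the first claim. The integrand is nonincreasing in $s$, so the integral is at most $-\log(1-\phi)$. This convex function of $x_t$ agrees with $\Lambda(x_t-x_\epsilon)$ at $x_t=0$ and $x_t=1$. ∎

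### C. Two Population-Level Descriptions

The *population process* follows one random agent with values $Q_t$. Put
$$W_t=\beta(Q_t^C-Q_t^D),\qquad x_t=\mathbb E\,\sigma(W_t).$$
The agent cooperates when $U_t\le\sigma(W_t)$, where the $U_t$ are independent and uniform on $[0,1]$. It updates by (1) with $x_t$ in place of $y_i$, and the resource follows (2). The sequences $x_t$ and $n_t$ are deterministic. This process is the exact large-degree limit of the algorithm.

**Lemma 2 (Large-Degree Limit).** *Let $G$ have minimum degree $k$, and let the initial values be independent copies of $Q_0$. If $z_t^G$ is the network's resource variable and $z_0^G=z_0$, then $\mathbb E|z_t^G-z_t|\le L_tk^{-1/2}$, with $L_t$ independent of $G$.*

*Proof.* Give agent $i$ a copy $\tilde Q_i$ of the population process with the same initial values and uniform variables. The copies are independent. Let
$$d_t=\max_i\mathbb E|Q_{i,t}-\tilde Q_{i,t}|+\mathbb E|z_t^G-z_t|.$$
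An agent and its copy choose different actions with probability at most $\beta d_t$. An average of the actions, or of the cooperation probabilities, of at least $k$ copies differs from $x_t$ by at most $k^{-1/2}$ in expectation. The updates are Lipschitz, so $d_{t+1}\le L(d_t+k^{-1/2})$ with $L$ independent of $G$. Since $d_0=0$, the claim follows. ∎

The *transport equation* of [16] instead moves the distribution of values along the characteristics
$$\dot q^C=\alpha x\,\big(u_C(x,n)-q^C\big),\qquad \dot q^D=\alpha(1-x)\big(u_D(x,n)-q^D\big).\tag{3}$$
Here $x(t)$ is the mean of $\sigma(\beta(q^C-q^D))$. The resource is held fixed within each round and updated by (2), using the value of $x$ at the start of that round.

### D. Dominated Actions under the Transport Equation

**Lemma 3 (A Potential for Dominated Actions).** *For $\beta,c>0$ there is a function $\Psi$ on $[-M,M]^2$, with Lipschitz gradient, such that whenever $u_D-u_C\ge c$,*
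$$\sigma(w)(u_C-q^C)\,\partial_C\Psi+\sigma(-w)(u_D-q^D)\,\partial_D\Psi\ \ge\ \sigma(w)-\sigma(-\beta c),\tag{4}$$
*where $w=\beta(q^C-q^D)$.*

*Proof.* Let $V=e^{-\beta q^C}-e^{-\beta q^D}$ and $\Xi=e^{\beta q^C}+e^{\beta q^D}$, so that $\Xi V=2\sinh(-w)$. Take $\Psi=\psi(V)$, where
$$\psi'(V)=\frac{\tanh(\beta c/2)}{\max(V,V_0)}$$
and $V_0>0$ is chosen below. The left side of (4) is
$$\psi'(V)\,\frac{\beta(u_D-u_C)+w}{\Xi}\ \ge\ \psi'(V)\,\frac{\beta c+w}{\Xi}.$$
On $s>0$, the function
$$2\sinh(s)\big(\sigma(-s)-\sigma(-\beta c)\big)=1-e^{-s}-2\sigma(-\beta c)\sinh s$$
is concave. It therefore lies below its tangent at $s=\beta c$, which is $\tanh(\beta c/2)(\beta c-s)$. Taking $s=-w$ proves (4) when $V\ge V_0$.

Choose $V_0$ so small that $V<V_0$ implies both $w>-\beta c/2$ and $\psi'(V)\beta c/(2\Xi)\ge1$. Then (4) also holds when $V<V_0$. ∎

**Theorem 1 (Logit Bound).** *Suppose $u_D(x,n)-u_C(x,n)\ge c>0$ for all $x$ and $n$.*

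*(i) Every solution of the transport equation satisfies*
$$\limsup_{T\to\infty}\frac1T\int_0^Tx(t)\,dt\le\sigma(-\beta c).$$
*If $e^{2M\alpha\beta}\sigma(-\beta c)<x_\epsilon$, then $n_t\to0$.*

*(ii) On every graph, the algorithm almost surely satisfies*
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}x_t\le\sigma(-\beta c)+L\alpha,$$
*where $L$ depends only on $\beta$, $c$, and $M$.*

*Proof.* In (3), both $x$ and $1-x$ are at least $\sigma(-2M\beta)$. Characteristics therefore approach one another at a uniform exponential rate. Along any characteristic, $x(t)-\sigma(w(t))\to0$, and (4) gives
$$\dot\Psi\ge\alpha\big(x(t)-\sigma(-\beta c)-o(1)\big).$$
Since $\Psi$ is bounded, integration proves the first claim. Also $|\dot w|\le2M\alpha\beta$ on every characteristic, so $x(r)\le e^{2M\alpha\beta}\int_r^{r+1}x(t)\,dt$. Under the stated condition, Lemma 1 gives $z_t\to-\infty$.

For (ii), an agent's action is conditionally independent of its neighbors' actions, given the past. Apply (4) to its conditional expected rewards. By Taylor's formula, the conditional mean increment of $\Psi(Q_i)$ is at least $\alpha(\sigma(w_i)-\sigma(-\beta c))-L\alpha^2$. Sum over time, use the strong law for bounded martingale differences, and average over $i$. ∎

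## III. Results

### A. Payoffs and Parameter Regime

**Assumption 1 (Donation Game with Costly Depletion).** *The payoff matrix is*
$$R(n)=\begin{pmatrix}P(n)+b(n)-c&P(n)-c\\ P(n)+b(n)&P(n)\end{pmatrix},$$
*where $P$ and $b$ are Lipschitz, $b(n)>0$, and $P(0)+b(0)<P(1)=0$.*

Defection pays exactly $c$ more than cooperation in every state. For small $c>0$, every $R(n)$ is a Prisoner's Dilemma. An example with the affine interpolation of [16] is $b(n)=1$, $P(n)=-2(1-n)$.

Write $b=b(1)$ and $g_t=P(n_t)+b(n_t)x_t$. In the population process, $D$ pays $g_t$ and $C$ pays $g_t-c$. The vector $q^*=(-c,0)$ lists the correct values when everyone defects and the resource is full.

Fix $M\ge2+\max_n(|P(n)|+b(n))$, and call $(P(\cdot),b(\cdot),\theta,\epsilon,M)$ the *data*. The symbols $K$ and $\lambda$ denote positive constants that depend only on the data and may change between occurrences. Put $\delta=(1/2-x^*)/4<1/8$. Choose $Z_0,\ell>0$, depending only on the data, such that
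$$z_t\le-Z_0\ \Rightarrow\ g_t\le-\ell,\qquad z_t\ge Z_0\ \Rightarrow\ |g_t-bx_t|\le b/24.\tag{5}$$

We work in the regime
$$\alpha=B/\beta,\qquad 0<B\le B_0,\qquad 0<c\le c_0\sqrt B,\tag{6}$$
where $B_0,c_0\in(0,1)$ are sufficiently small in terms of the data. In particular, $c$ is small. Fix any $Z$ such that $Z-1$ exceeds the largest possible step of $z_t$, and such that $z_t\ge Z-1$ implies $|g_t-bx_t|\le c^3$. Let $\mathcal R$ be the set of population states satisfying
$$\mathbb P(|Q-q^*|>c^2)\le c^3,\qquad |z|\le Z.$$

Lemmas 4–10 concern a population process started in $\mathcal R$, with $\beta$ sufficiently large. The symbols $o(1)$ and $O(\cdot)$ refer to $\beta\to\infty$ with $B,c,Z$ fixed. They are uniform over $\mathcal R$ and over the times considered.

Call an agent *regular* if $|Q_0-q^*|\le c^2$, and write $\mathbb P^*$ and $\mathbb E^*$ for conditioning on this event. Then $|x_t-\mathbb E^*\sigma(W_t)|\le c^3$.

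### B. The Crash

Let $\chi_t=1$ if the agent cooperates and $\chi_t=-1$ otherwise. Set $t_{\max}=K_0c/\alpha$, where the constant $K_0$ is specified in the proof of Lemma 4. A value moves by at most $2M\alpha$ per round. Thus, for regular agents and $t\le t_{\max}$,
$$W_{t+1}=W_t+B(g_t\chi_t+e_t),\qquad |e_t|\le c+|Q_t|\le K_1c,\tag{7}$$
where $K_1=3+2MK_0$.

Define $F_t=\mathbb E^*(\cosh W_t-1)$, so that $\mathbb E^*W_t^2\le2F_t$. The conditional mean of $\chi_t$ is $\tanh(W_t/2)$. With $f=\cosh w-1$ and $|d|\le1/2$, we have
$$\cosh(w+d)\le\cosh w+d\sinh w+d^2\cosh w,$$
$$\sinh w\,\tanh(w/2)=f,\qquad |\sinh w|\le f+\sqrt{2f}.$$
Together with (7) and $c\le\sqrt B$, these give
$$F_{t+1}\le(1+Bg_t+KB^{3/2})F_t+KB^{3/2}\sqrt{F_t}+KB^2\qquad(t\le t_{\max}).\tag{8}$$

**Lemma 4 (The Crash Equalizes the Values).** *There are a constant $\eta_0\in(0,1/4]$, depending only on the data, and a time $t_1\in[\sqrt\beta,t_{\max}/2]$ with the following properties, where $\eta=\eta_0c$.*

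*(i) $z_{t_1}>-Z_0$, and $g_t\le-\ell$ for $t_1-\sqrt\beta\le t<t_1$.*

*(ii) $F_t\le KB$ for $t_1-\sqrt\beta\le t\le t_1$.*

*(iii) With $\mathbb P^*$-probability $1-o(1)$, both values at time $t_1$ are at most $-c-5\eta$.*

*Proof.* For $t\le c/(4M\alpha)$, regular agents have $W_t\le-\beta c/4$. Hence $x_t\le c^3+o(1)\le x^*/2$. By Lemma 1, the first time $t_0$ with $z_{t_0}\le-Z_0$ is $O(1)$. Let $t_1$ be the first later time with $z_{t_1}>-Z_0$. On $[t_0,t_1]$ define
$$\Gamma_t=-\alpha\sum_{t_0\le s<t}g_s.$$
Its increments lie in $[\alpha\ell,\alpha M]$. Up to time $\min(t_1,t_{\max})$, regular agents satisfy
$$W_t/\beta\le-c+\Gamma_t+Kc^2,\qquad Q_t^C+Q_t^D\le-c-\Gamma_t+Kc^2.\tag{9}$$

Let $\eta_0\le1/4$. By (9), $x_t\le x^*/2$ until $\Gamma_t$ reaches $(1-\eta_0)c$. This takes at least $c/(2M\alpha)$ rounds, and at that point $z_t\le-Z_0-\lambda c/\alpha$. Returning to $-Z_0$ takes at least $\lambda_1c/\alpha$ further rounds, where $\lambda_1$ does not depend on $\eta_0$. Choosing $\eta_0=\min(1/4,\ell\lambda_1/13)$ gives
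$$\Gamma_{t_1}\ge(1+12\eta_0)c.\tag{10}$$

On $[t_0,t_1)$ we have $g_t\le-\ell$. For small $B$, inequality (8) and Young's inequality yield
$$F_{t+1}\le\big(1+(1-\eta_0)Bg_t\big)F_t+KB^2.$$
Since $F_{t_0}\le e^{\beta(c+3c^2)}$, it follows that
$$F_t\le\exp\big(\beta[c+3c^2-(1-\eta_0)\Gamma_t]\big)+KB.$$
Thus $F_t\le KB$ once $\Gamma_t\ge(1+3\eta_0)c$. From then on, $|x_t-1/2|\le\delta$, so $x_t\ge x^*+3\delta$.

The quantity $\Gamma_t$ reaches this level within $2c/(\ell\alpha)+1$ rounds. By Lemma 1, the resulting fall in $z_t$ is recovered in at most a constant multiple of that time. Therefore $t_1\le K_0c/(2\alpha)$ for a constant $K_0$ depending only on $\ell,\theta,\epsilon$. This choice of $K_0$ precedes the other constants and justifies the use of (7)–(9).

Claims (i) and (ii) now follow, because $\Gamma_t$ changes by $o(1)$ in $\sqrt\beta$ rounds. By (9) and (10), the two values at $t_1$ sum to at most $-2c-11\eta$. By (ii), their difference tends to zero in probability. This proves (iii). ∎

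### C. Recovery and Lock-In

When the resource recovers, $g_t$ changes sign and $W=0$ becomes unstable. Choice noise of order $\sqrt B$ then competes with a bias of order $c$. The analysis is in the spirit of noisy passage through a pitchfork bifurcation [17].

**Lemma 5 (Nearly Half of the Agents Lean toward Cooperation).** *There are $w_0>0$, depending only on the data, and a time $t_2=t_1+O(1)$ such that*
$$z_{t_2}\ge\lambda B^{-1}\log(1/B),\qquad \mathbb P^*(W_{t_2}\ge w_0)\ge\tfrac12-\tfrac\delta2.$$

*Proof.* Put $t_-=t_1-\lfloor\sqrt\beta\rfloor$. For $t\ge t_-$, define $A_t$ by
$$A_{t_1}=1,\qquad A_{t+1}=(1+Bg_t/2)A_t.$$
For a small constant $\upsilon>0$, let $t_2$ be the first $t\ge t_1$ with $A_t\ge\upsilon B^{-1/2}$. In this proof, $K$ and $\lambda$ do not depend on $\upsilon$ or $c_0$.

We first show by induction that
$$F_t\le KBA_t^2,\qquad |x_t-1/2|\le\delta\qquad(t_1\le t\le t_2).\tag{11}$$
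Assume the second bound holds before time $t$. Then $z$ rises by at least $\lambda$ per round, so (5) gives $g_s\ge b/3$ after at most $K$ rounds. Hence
$$A_{s'}\ge\lambda e^{\lambda B(s'-s)}A_s\qquad(t_1\le s\le s'\le t),\tag{12}$$
and $t-t_1\le KB^{-1}\log(1/B)$. For $Y_s=F_s/A_s^2$, inequality (8) gives
$$Y_{s+1}+B\le\big(1+KB^{3/2}+KB/A_s\big)(Y_s+B).$$
The product of these factors is at most $K$, so $F_t\le KBA_t^2\le K\upsilon^2$. Thus $|x_t-1/2|\le c^3+K\upsilon\le\delta$ for small $\upsilon$, which proves (11).

The factor $A_t$ grows by at most $1+MB/2$ per round. For $B\le\upsilon^4$, this gives $t_2-t_1\ge\lambda B^{-1}\log(1/B)$, and the bound on $z_{t_2}$ follows.

Next, let $\chi_t^0=1$ if $U_t\le1/2$, and $\chi_t^0=-1$ otherwise. The variables
$$\xi_t=\chi_t-\chi_t^0-\tanh(W_t/2)$$
are martingale differences with conditional variance at most $|W_t|$. Also $\zeta_t=\tanh(W_t/2)-W_t/2$ satisfies $|\zeta_t|\le W_t^2$. By (7),
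$$\frac{W_{t_2}}{A_{t_2}}=\frac{W_{t_-}}{A_{t_-}}+\sum_{t=t_-}^{t_2-1}\frac B{A_{t+1}}\big[g_t(\chi_t^0+\xi_t+\zeta_t)+e_t\big].$$
For $t\le t_1$ we have $A_t\ge e^{\ell B(t_1-t)/2}$. Together with (12), this gives
$$\sum_{t_-\le t\le t_2}B/A_t\le K,\qquad \sum_{t_1\le t\le t_2}BA_t\le KA_{t_2}.$$
Lemma 4(ii) and (11) now bound the error terms in $L^1(\mathbb P^*)$:

- The initial term is $o(1)$.
- The $\xi$-sum has variance at most $KB^{3/2}$, so it contributes at most $KB^{3/4}$.
- The $\zeta$-sum contributes at most $KB+K\upsilon\sqrt B$.
- The $e$-sum contributes at most $Kc\le Kc_0\sqrt B$.

Therefore $W_{t_2}/(A_{t_2}\sqrt B)=X+E$, where
$$X=\sum_t\frac{\sqrt B\,g_t}{A_{t+1}}\chi_t^0,\qquad \mathbb E^*|E|\le K(\upsilon+c_0+B^{1/4})+o(1).$$

The variable $X$ is a sum of independent symmetric signs with deterministic coefficients of size at most $K\sqrt B$. Its variance is at least $\lambda$, as the last $\lfloor1/B\rfloor$ rounds before $t_1$ show. The Berry–Esseen inequality gives
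$$\mathbb P(X\ge2r)\ge\tfrac12-K(r+\sqrt B).$$
Choose $r$ small, then $\upsilon$ and $c_0$, and then $B_0$. Markov's inequality yields $\mathbb P^*(X+E\ge r)\ge1/2-\delta/2$. Take $w_0=r\upsilon$. ∎

**Lemma 6 (Lock-In).** *At $t_3=t_2+\lceil\beta^2\rceil$ we have $z_{t_3}\ge\beta$. There are disjoint events $\mathcal C$ and $\mathcal D$, consisting of regular agents, such that*
$$p:=\mathbb P(\mathcal C)\ge x^*+3\delta,\qquad \mathbb P(\mathcal C\cup\mathcal D)\ge1-c^3-o(1).$$
*At time $t_3$ the following hold.*

- *On $\mathcal C$, $Q^D\le-c-4\eta$, and $Q^C$ is within $\alpha$ of a deterministic number $\hat q\ge bp-c-o(1)$.*
- *On $\mathcal D$, $Q^C\le-c$ and $Q^D\ge bp-o(1)$.*

*Moreover, $g_t\ge b/8$ on $[t_2,t_3)$.*

*Proof.* We first analyze a regular agent facing any deterministic payoff sequence with $b/8\le g_t\le M$ after $t_2$. Put $t'=t_2+\lfloor\sqrt\beta\rfloor\le t_{\max}$.

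Before $t'$, and while $W_t\ge w_0/2$, the conditional drift in (7) is at least $2\lambda B$. The martingale increments are at most $4MB$. By Azuma's inequality, an agent with $W_{t_2}\ge w_0$ satisfies
$$W_{t_2+j}\ge w_0/2+\lambda Bj\qquad\text{for all }j\le\sqrt\beta,$$
except with probability at most
$$\sum_{j\ge1}\exp\Big(-\frac{(w_0/2+\lambda Bj)^2}{32M^2B^2j}\Big).$$
For small $B$, this sum is at most $\delta/8$. Hence
$$x_{t_2+j}\ge(1/2-3\delta/4)\,\sigma(\lambda Bj)\qquad(j\le\sqrt\beta).\tag{13}$$

Call a choice *greedy* if it selects the action of larger value, with ties resolved toward $C$. Start a run of greedy choices at $t_2$ and after each nongreedy choice. In a run that starts by time $t'$, the values are initially at most $K_1c$. After $j$ greedy choices, the value of the chosen action has therefore increased by at least $(1-(1-\alpha)^j)b/10$. The run repeats one action, and it ends at the next choice with conditional probability at most
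$$\sigma\big(-\lambda\min(Bj,\beta)\big).$$
Each such run lasts until $t_3$ with probability bounded below independently of $\beta$. The probability that it ends before $t_3$, but after more than $\beta^{1/4}$ choices, is $o(1)$. Consequently, with probability $1-o(1)$, a single run covers $[t',t_3)$. Combined with the Azuma estimate, this gives $x_t\ge1/2-\delta$ on that interval.

We now verify the assumed payoff bound. By (13) and the preceding paragraph, $x_t\ge1/6$ throughout $[t_2,t_3)$, and $x_t\ge1/2-\delta$ after the first $K/B$ rounds. Thus $z$ falls by at most $K/B$ and then rises linearly. By Lemma 5 it stays above $Z_0$, and (5) gives $g_t\ge b/8$. Each bound on $x_t$ uses only payoffs before time $t$, so this closes an induction.

Let $\mathcal C$ consist of the regular agents whose values at $t'$ are both at most $-c-4\eta$ and who play $C$ throughout $[t',t_3)$. Define $\mathcal D$ in the same way with $D$. Values move by $o(1)$ between $t_1$ and $t'$. The probability bounds therefore follow from Lemma 4(iii) and the identity $1/2-\delta=x^*+3\delta$.

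On $[t',t_3)$ we have $x_t\ge p$ and $z_t\ge\lambda\sqrt\beta$, so $g_t\ge bp-o(1)$. Since $(1-\alpha)^{t_3-t'}\le e^{-B\beta/2}$, the claims about the values follow. Finally, $z_{t_3}\ge\lambda\beta^2\ge\beta$. ∎

### D. Slow Erosion of Cooperation

Set $\omega=c^2/4$, so that $\omega\le\eta/8$ for small $c$. We repeatedly use the following consequence of $(1-\alpha)^{\beta^2}\le e^{-B\beta}$. Once an action has been played $\beta^2$ times in a period, its value stays within $o(1)$ of the interval spanned by its payoffs in that period, until the period ends.

**Lemma 7 (Exploration).** *Let $y\ge h$, and suppose one action pays at most $y$ during at least $e^{\beta(y-h+2\omega)}$ consecutive rounds. Consider the event that the other action keeps a value of at least $h$ throughout, yet is played fewer than $\beta^2$ times. From any starting values, this event has probability at most $\exp(-e^{\beta\omega/2})$.*

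*Proof.* On this event, the first action has value at most $y+\omega$ after the first $\lceil2\beta^2\rceil$ rounds. The second action is then played whenever $U_t$ falls in a fixed interval of length $\frac12e^{-\beta(y+\omega-h)}$. The number of such rounds is binomial with mean at least $e^{\beta\omega}/4$. Chernoff's bound finishes the proof. ∎

Let $I$ be the maximal interval of rounds, starting at $t_3$, on which $z_t\ge\beta$. On $I$ we have $g_t=bx_t+o(1)$. While $Q^D\le-c-\eta$, each defection raises $Q^D$ by an amount in $[\alpha c,2M\alpha]$. Once $Q^D>-c-\eta$, it remains so. Hence
$$m_t=\mathbb P\big(\mathcal C,\ Q_t^D<-c-3\eta\big)$$
is nonincreasing on $I$, with $m_{t_3}=p$. It measures the agents still locked into cooperation.

On $\mathcal C$ we have $Q^C\ge-c-o(1)$ throughout $I$. An agent in $\mathcal C$ with $Q^D\le-c-\eta$ therefore defects with probability at most $e^{-\beta\eta/2}$. The next lemma shows that these agents cannot unlock together.

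**Lemma 8 (Few Agents Are in Transit).** *Uniformly for $t\in I$,*
$$\mathbb P\big(\mathcal C,\ -c-3\eta\le Q_t^D\le-c-\eta\big)=o(1).$$

*Proof.* Consider an agent in $\mathcal C$ during $I$. Let $\tau$ be the first time at which either $Q^D>-c-\eta$, or two defections since $t_3$ have occurred fewer than $\beta^2$ rounds apart. There are $O(\beta)$ defections before $\tau$. The second condition therefore causes the stop with probability $O(\beta^3e^{-\beta\eta/2})=o(1)$. It suffices to bound the probability that $\tau>t$ and $Q_t^D\ge-c-3\eta$.

Define the deterministic sequence $\hat q_{t_3}=\hat q$, $\hat q_{s+1}=\hat q_s+\alpha(g_s-c-\hat q_s)$. Cooperation multiplies $Q_s^C-\hat q_s$ by $1-\alpha$, and defection changes it by at most $2M\alpha$. Thus $|Q_s^C-\hat q_s|\le5M\alpha\le1/\beta$ for $s<\tau$. The probability of defection at such a time is within a factor $6$ of $e^{\beta(Q_s^D-\hat q_s)}$.

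Fix $t\in I$ and $H>1$, and put
$$\rho_s=e^{\beta Q_s^D}\sum_{s\le u<t}e^{-\beta\hat q_u}.$$

Suppose first that $\rho_s>H$ at some $s<\min(\tau,t)$, and take the first such $s$. Each defection before $\tau$ multiplies $e^{-\beta Q^D}$ by at most $e^{-Bc}$. At a time $u<\tau$, this positive quantity therefore decreases in conditional mean by at least $(1-e^{-Bc})e^{-\beta\hat q_u}/6$. Summing from $s$ to $\min(\tau,t)-1$ shows that the conditional probability of $\tau>t$ is at most $6/((1-e^{-Bc})H)$.

Otherwise, $\rho_s\le H$ at all these times, including $t_3$ and the times immediately after defections. From any time $s<\tau$ with $\rho_s\le H$, the conditional probability of no further defection before $t$ is at least $e^{-12H}$. Reaching $-c-3\eta$ requires at least $\eta/(2M\alpha)$ defections.

The probability in question is therefore at most
$$\frac6{(1-e^{-Bc})H}+\big(1-e^{-12H}\big)^{\eta/(2M\alpha)}+o(1).$$
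Let $\beta\to\infty$ and then $H\to\infty$. ∎

**Lemma 9 (Cooperation Tracks the Locked Mass).** *For $t\in I$,*
$$m_t-o(1)\le x_t\le m_t+c^3+o(1).$$
*If also $t-t_3\le e^{\beta bp}$, then $m_t\ge p-o(1)$.*

*Proof.* The lower bound on $x_t$ follows from the bound on the defection probability. For the other claims, divide time into windows $[\tau_j,\tau_{j+1})$ by
$$\tau_0=t_3,\qquad \gamma_j=b\,m_{\tau_j},\qquad \tau_{j+1}=\tau_j+\lceil e^{\beta(\gamma_j+2\eta)}\rceil.$$
Call an agent *settled* at $\tau_j$ if
$$Q^C\le\gamma_j-\eta/2,\qquad Q^D\ge\gamma_j-\eta/4.\tag{14}$$
We prove two statements by induction, for times in $I$:

- The mass settled at $\tau_j$ is at least $1-m_{\tau_j}-c^3-o(1)$.
- Throughout window $j$, $|g_t-\gamma_j|\le\omega$.

The first statement holds for $j=0$, because the agents in $\mathcal D$ are settled.

*Within a window.* Suppose the payoff bounds hold before a time $t$ in window $j$. Updates are convex combinations, so settled agents still satisfy (14). They cooperate with probability at most $e^{-\beta\eta/4}$. Hence $x_t\le m_{\tau_j}+c^3+o(1)$.

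The sequence $\gamma_j$ is nonincreasing, so agents in $\mathcal C$ have $Q^C\ge\gamma_j-c-\omega$. An agent counted in $m_{\tau_j}$ has therefore defected in the window so far with probability at most
$$(\tau_{j+1}-\tau_j)\,e^{-\beta(\gamma_j+3\eta-\omega)}=o(1).$$
Thus $m_t\ge m_{\tau_j}-o(1)$, and $|g_t-\gamma_j|\le bc^3+o(1)\le\omega$. This proves the payoff bound. It also shows that $\gamma_{j+1}=\gamma_j-o(1)$.

*At the end of a window.* Consider any agent with $Q^D_{\tau_j}>-c-\eta$. Apply Lemma 7 to $D$, with $y=\gamma_j-c+\omega$ and $h=-c-\eta$. With probability $1-o(1)$, the agent defects at least $\beta^2$ times and ends with $Q^D\ge\gamma_j-\omega-o(1)$.

Apply Lemma 7 also to $C$, with $y=\gamma_j+\omega$ and $h=\gamma_j-\eta$. With probability $1-o(1)$, either $C$ is played at least $\beta^2$ times or its value is below $h$ at some time. Since $C$ pays at most $\gamma_j-c+\omega<h$, its final value is at most $h$ in both cases. The agent is therefore settled at $\tau_{j+1}$.

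By Lemmas 6 and 8, the agents with $Q^D_{\tau_j}\le-c-\eta$ have mass at most $m_{\tau_j}+c^3+o(1)$. This proves the first statement for $j+1$. Its error term is derived afresh in each window, so errors do not accumulate.

The bound on $x_t$ follows. The last claim holds because the first window is longer than $e^{\beta bp}$. ∎

### E. Persistence in the Infinite Population

**Lemma 10 (Strict Return).** *There are $\iota>0$ and $T_{\max}<\infty$, depending on the parameters but not on the initial state in $\mathcal R$, with the following property. For some $T\in[e^{3b\beta/8},T_{\max}]$,*
$$\mathbb P(|Q_T-q^*|>c^2/2)\le c^3-\iota,\qquad |z_T|\le Z-1.$$
*Moreover, $z_t\ge\beta$ in all but at most $2\beta^2$ of the rounds $t<T$.*

*Proof.* Let $t_4$ be the first time after $t_3$ with $m_t\le x^*+\delta$. By Lemmas 1 and 9, $z$ rises by at least $\lambda$ per round until $t_4$. Hence
$$t_4\in I,\qquad t_4-t_3\ge e^{\beta bp},\qquad z_{t_4}\ge\beta+\lambda e^{\beta bp}.$$
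Lemma 7 with $y=M$ and $h=-M$ gives $t_4\le e^{K\beta}$, because $\beta^2$ defections in $I$ raise $Q^D$ to at least $-o(1)$.

Put $T'=\lceil e^{\beta b(p-\delta)}\rceil$ and $t_5=t_4+2T'$. The steps of $z$ are bounded, so $[t_4,t_5]\subset I$. On this interval, Lemma 9 gives
$$g_t\le y:=bp-2b\delta+\omega.$$
Regular agents have both values at least $h:=-K_1c$ up to time $t_5$. Indeed, this holds until $t_2$ by (7), and all later payoffs are at least $-c-o(1)$. For small $c$,
$$y-h+2\omega\le b(p-\delta).$$
By Lemma 7, in each of the two periods of length $T'$, a regular agent plays both actions at least $\beta^2$ times, except with probability at most $2\exp(-e^{\beta\omega/2})$.

After the first period, $m_t=o(1)$. Lemma 9 then gives $|g_t|\le\omega$ throughout the second period. Any agent who plays both actions at least $\beta^2$ times in that period ends within $c^2/2$ of $q^*$.

Even an agent that is not regular does so with probability at least
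$$\iota_0=\big(e^{-2M\beta}/2\big)^{2\lceil\beta^2\rceil}\ge e^{-K\beta^3}.$$
This is much larger than the failure probability for regular agents. Therefore, with $\iota=c^3\iota_0/2$,
$$\mathbb P(|Q_{t_5}-q^*|>c^2/2)\le c^3(1-\iota_0)+2\exp(-e^{\beta\omega/2})\le c^3-\iota.\tag{15}$$

Let $T$ be the first time after $t_5$ with $z_T\le Z-1$. Until then, the bound in (15) propagates. It implies $x_t\le2c^3$, hence $|g_t|\le(2b+1)c^3\le c^2/2$, so agents within $c^2/2$ of $q^*$ remain there. Meanwhile, $z$ falls by at least $\lambda$ per round. Thus $T\le e^{K\beta}$ and $0\le z_T\le Z-1$.

Finally, $T\ge e^{\beta bp}\ge e^{3b\beta/8}$. The inequality $z_t<\beta$ can hold only before $t_3=\beta^2+O(\beta)$ or during the last $O(\beta)$ rounds. ∎

**Theorem 2 (Persistence of the Commons).** *Let $1<\theta<\epsilon$, and let Assumption 1 hold. There are $B_0,c_0>0$, depending only on the data, such that the following is true. Fix $0<B\le B_0$, $0<c\le c_0\sqrt B$, and $n_0\in(0,1)$. Let $\beta$ be sufficiently large, and put $\alpha=B/\beta$. For every initial distribution with $\mathbb P(|Q_0-q^*|>c^2)\le c^3$, the population process has the following properties.*

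*(a) $\inf_tn_t>0$.*

*(b) For every $t$, at most $2\beta^2+te^{-b\beta/3}$ of the first $t$ rounds have a resource level below $1-e^{-\beta/2}$.*

*(c) $\liminf_{T\to\infty}T^{-1}\sum_{t<T}x_t\ge x_\epsilon$.*

*For the same parameters, the transport equation gives $n_t\to0$ from every initial distribution.*

*Proof.* Take $Z\ge|z_0|$, so that the process starts in $\mathcal R$. By Lemma 10 it returns to $\mathcal R$ infinitely often, with cycle lengths in $[e^{3b\beta/8},T_{\max}]$. The steps of $z_t$ are bounded, so $z_t$ is bounded. This proves (a), and Lemma 1 then gives (c).

The first $t$ rounds meet at most $1+te^{-3b\beta/8}$ cycles. Each cycle has at most $2\beta^2$ rounds with $z<\beta$, which proves (b). The last statement follows from Theorem 1(i), since $e^{2MB}\sigma(-\beta c)\to0$. ∎

For $\theta=2$ and $\epsilon=10$, we have $x_\epsilon>0.29$. The learners thus cooperate in more than 29% of their choices in the long run, while the transport equation allows a fraction of at most $1/(1+e^{\beta c})$.

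The feedback is essential for these initial conditions. If $P\equiv0$ and $b$ is constant, the invariance argument at the end of Lemma 10 gives $x_t\le2c^3$ forever, and the resource collapses. Adding the same term $P(n)$ to every payoff changes no payoff difference, yet it reverses the outcome.

### F. Persistence on Finite Networks

Lemma 2 transfers any fixed number of cycles to every graph of sufficiently large minimum degree, when the initial values are independent. Expansion gives a much longer horizon. Define
$$\varrho(G)=\max_S\frac1N\sum_{i=1}^N\left|\frac{|\mathcal N_i\cap S|}{k_i}-\frac{|S|}N\right|,$$
where $S$ ranges over all sets of agents.

For a $k$-regular graph whose nontrivial adjacency eigenvalues have modulus at most $\mu$, the Cauchy–Schwarz inequality gives $\varrho(G)\le\mu/(2k)$. For fixed $k\ge3$, a uniformly random $k$-regular graph has $\mu\le2\sqrt{k-1}+1$ with probability tending to one as $N\to\infty$ [18]. The next theorem therefore covers large complete graphs and random regular graphs of sufficiently large fixed degree.

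**Theorem 3 (Exponentially Long Persistence).** *Fix parameters as in Theorem 2. There are $\varrho_0,\nu,\underline n>0$ and $N_0$ such that the following holds. Suppose that:*

- *$N\ge N_0$ and $\varrho(G)\le\varrho_0$;*
- *the payoffs differ from those of Assumption 1 by at most $\varrho_0$ in every entry and state;*
- *at most $c^3N$ agents initially have $|Q_i-q^*|>c^2$.*

*Then, with probability at least $1-e^{-\nu N}$, the algorithm satisfies $n_t\ge\underline n$ and conclusion (b) of Theorem 2 for all $t\le e^{\nu N}$.*

*Proof.* Suppose the empirical state of the network lies in $\mathcal R$. Start the unperturbed population process from that state, and let $T\le T_{\max}$ be its return time. Couple each agent to a copy $\tilde Q_i$ that has the same initial values and uniform variables, but receives the population payoffs. The copies are independent, and the average of their laws is the law of $Q_t$. Put
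$$d_t=\frac1N\sum_i|Q_{i,t}-\tilde Q_{i,t}|+|z_t^G-z_t|.$$

By Hoeffding's inequality, the following hold in each round, except with probability at most $5e^{-2\varrho_0^2N}$:

- The fraction of agents whose action differs from their copy's is at most $\beta d_t+\varrho_0$.
- The fraction of cooperating copies is within $\varrho_0$ of $x_t$.
- The average cooperation probability of the copies is within $\varrho_0$ of $x_t$.

The definition of $\varrho(G)$ then gives $N^{-1}\sum_i|y_i-x_t|\le\beta d_t+3\varrho_0$. Hence $d_{t+1}\le L(d_t+\varrho_0)$, with $L$ independent of $G$ and $\varrho_0$. Choose $\varrho_0<1$ so small that this recursion and $d_0=0$ imply
$$d_t\le1,\qquad 2d_t/c^2+\varrho_0\le\iota\qquad(t\le T_{\max}).$$

At time $T$, the fraction of copies farther than $c^2/2$ from $q^*$ is at most $c^3-\iota+\varrho_0$, except with probability $e^{-2\varrho_0^2N}$. The fraction of agents farther than $c^2/2$ from their copies is at most $2d_T/c^2$. Also $|z_T^G|\le Z$. The network has therefore returned to $\mathcal R$.

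Throughout the cycle, $|z_t^G-z_t|\le1$. Thus $z_t^G$ has a uniform lower bound, and $z_t^G\ge\beta-1$ in all but $2\beta^2$ rounds. Each cycle fails with conditional probability at most $(5T_{\max}+1)e^{-2\varrho_0^2N}$. Restart the coupling at every return. A union bound over $e^{\nu N}+1$ cycles, with $\nu=\varrho_0^2/2$, completes the proof for large $N$. ∎

## IV. Conclusion

We proved that myopic $Q$-learners can sustain a common resource although defection is strictly dominant in every state. In the regime (6), and from initial values near $q^*$, this holds forever in the infinite population and for an exponentially long time on large expanders. It requires no observation of the resource, no discounting, and no individual influence on other agents. The transport equation misses the effect because it removes the choice noise that divides the population during recovery. Neither a large degree nor a small value of $\alpha\beta$ is enough, by itself, to justify its long-run predictions.

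The result has several limits. The constants are not explicit, and $\beta$ must be large in terms of $B$ and $c$. We make no claim about the values $\alpha=0.4$, $\beta=2$ simulated in [16]. Persistence is proved only from the stated initial conditions. Each cycle also contains a short, deep crash, so the lower bound on the resource is very small and an additional extinction threshold could change the outcome. It remains open whether the scale $c\asymp\sqrt{\alpha\beta}$ is necessary as well as sufficient, and whether comparable persistence is possible when $\theta\le1$.
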